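\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\RE}{RE}
\DeclareMathOperator{\SP}{SP}
\DeclareMathOperator{\sign}{sign}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{\bf An Oracle Inequality with Optimal Constants for High-dimensional Adversarial Training in Linear Regression}
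\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training under $\ell_\infty$-perturbation is known to come within a logarithmic factor of the minimax prediction rate when the regression parameter is sparse and has bounded norm.
This paper strengthens that guarantee to a finite-sample oracle inequality with asymptotically optimal constants.
The inequality holds for fixed designs under the restricted eigenvalue condition, and the mean response need not be exactly sparse or linear.
For nearly isometric designs, we show that the perturbation magnitude has a sharp threshold at $\sqrt{\pi\log(p/s)/n}$.
Just above it, adversarial training attains the exact minimax error $2\sigma^2s\log(p/s)/n$ over $s$-sparse parameters of moderate norm.
Over all $s$-sparse parameters, and for designs that do not concentrate on a few samples, the best deterministic magnitude loses exactly the factor $\pi^2/4$.
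A data-driven magnitude, which uses neither $s$ nor $\sigma$, reduces this factor to at most $\pi/2$.
\end{abstract}

\section{Introduction}

Adversarial training fits a model to the least favorable small perturbation of each input.
Although its purpose is robustness, it also defines a statistical estimator, and one may ask how much accuracy that estimator gives up on unperturbed data.
We study this question for linear regression under $\ell_\infty$-perturbation:
\begin{equation}\label{problem}
\hb=\hb(\delta)\in\arg\min_{\beta\in\R^p}\frac1n\sum_{i=1}^n\max_{\|\Delta\|_\infty\le\delta}\left((\X_i+\Delta)^\top\beta-Y_i\right)^2 .
\end{equation}
Here $\delta$ is the perturbation magnitude, the $\X_i^\top$ are the rows of the design matrix $\X\in\R^{n\times p}$, and $\Y=(Y_1,\dots,Y_n)^\top$ is the response.

Our starting point is the main theorem of Xie and Huo \cite{xh}.
Suppose that $\Y=\X\beta_*+\eps$, that $\beta_*$ is $s$-sparse, and that $\X$ has restricted eigenvalue $\gamma$.
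For $\delta\ge2\|\X^\top\eps\|_\infty/\|\eps\|_1$, they prove
\begin{equation}\label{old}
\frac1n\|\X(\hb-\beta_*)\|_2^2\le6\delta^2s\max\left\{\frac{9}{\gamma^2}\left(\frac{\|\eps\|_1}{n}\right)^2,\ 164\|\beta_*\|_2^2\right\}.
\end{equation}
For Gaussian noise of variance $\sigma^2$ and fixed $\gamma$, this gives the order $(\sigma^2+\|\beta_*\|_2^2)s\log p/n$.
The minimax error for nearly isometric designs is $(2+o(1))\sigma^2s\log(p/s)/n$.
The two expressions differ in the logarithm, in the constant, and in the presence of $\|\beta_*\|_2$.
Moreover, \eqref{old} needs an exactly sparse linear model.

Our main result, Theorem \ref{main}, addresses all four points.
It compares $\hb$ with any sparse approximation $\beta_*$ of an arbitrary mean response, and the size of $\beta_*$ enters only through $\tau=\delta\|\beta_*\|_1/\sigma$.
We also prove matching lower bounds.
Under the design conditions of Section \ref{optimality}, consider the $s$-sparse parameters with $\|\beta_*\|_1\sqrt{\pi\log(p/s)/n}\le(\tau_0+o(1))\sigma$.
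With the best deterministic magnitude, the worst-case prediction error over this class is
\begin{equation}\label{headline}
(1+o(1))\,\pi\left(\frac{\mu+\tau_0}{1+\mu\tau_0}\right)^2\frac{\sigma^2s\log(p/s)}{n},\qquad\mu=\sqrt{2/\pi}.
\end{equation}

Formula \eqref{headline} has two implications.
First, its constant is $2$ at $\tau_0=0$, a case that includes every class on which $\|\beta_*\|_2/\sigma$ is bounded.
Adversarial training is then exactly minimax.
Second, its constant increases only to $\pi^2/2$ as $\tau_0\to\infty$.
Large parameters therefore have a cost, but the cost is the bounded factor $\pi^2/4$.

We also consider a magnitude chosen from the data.
It adapts to unknown $s$ and $\sigma$, keeps the constant $2$ when $\tau_0=0$, and has constant at most $\pi$ over all sparse parameters.
On that class it is strictly better than every deterministic magnitude.

\subsection{Related Work}

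Ribeiro, Zachariah, Bach and Sch\"on \cite{ribeiro} bounded the prediction error of \eqref{problem} at the rate $n^{-1/2}$ and observed that $\delta$ can be set without knowing $\sigma$.
The fast rate \eqref{old} is from \cite{xh}.
Stefansson, V\"avinggren and Ribeiro \cite{svr} recently extended both rates to Wasserstein robust regression of every order between $2$ and $\infty$.
Their fast rate also assumes exact sparsity, involves $\log p$, and grows without bound in $\|\beta_*\|_1$.
A comparison with \eqref{old} is given in Remark \ref{compare}.

Precise asymptotics for adversarial training are available in other regimes.
The paper \cite{xhasym} derives limiting distributions in fixed dimension.
The paper \cite{jsh} treats $\ell_2$-perturbation with Gaussian designs and $p$ proportional to $n$.
We work with fixed designs and require only $s\log(p/s)=o(n)$ of the sample size.

The minimax constant $2$ is known for orthogonal and Gaussian designs \cite{dj,sc}.
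For the LASSO, the rate with $\log(p/s)$ is proved in \cite{blt}, and Bellec \cite{b17,b18} obtained the exact constant and the critical tuning parameter.
Our lower bounds for \eqref{problem} follow his distinction between a noise barrier and a large signal bias.
His results concern penalized least squares and do not cover \eqref{problem}, where a non-smooth loss is multiplied by the penalty.

Several of our tools are borrowed.
Oracle inequalities were derived from first-order conditions in \cite{klt}.
Maurey's sampling argument was used for localized widths in \cite{b19} and for restricted eigenvalues in \cite{oliveira}.
Contraction is standard for penalized quantile regression \cite{bc,wang}, and our spread condition is a relative of the small-ball condition \cite{mendelson}.
The factor $\pi/2$ is the classical efficiency loss of least absolute deviations under Gaussian noise \cite{bk}.
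Adaptation to $s$ uses Lepski's method \cite{lepski}, as in \cite{blt}.

\subsection{Notations and Preliminaries}

For $u,y\in\R^n$, let $\ip uy=u^\top y/n$ and $\|u\|_n^2=\ip uu$.
Other subscripts on norms refer to $\ell_q$ norms, and $\|v\|_0$ counts the nonzero entries of $v$.
The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $e_j$ is the $j$th basis vector.
We keep $\mu=\sqrt{2/\pi}$ throughout.
Statements about $\hb$ apply to any choice of minimizer.
The next two assumptions are always in force.

\begin{assumption}[Gaussian model]
The design is deterministic, and $\Y=f+\eps$ with $f\in\R^n$, $\eps\sim\mathcal N(0,\sigma^2I_n)$ and $\sigma>0$.
\end{assumption}

\begin{assumption}[Normalization]
Every column satisfies $\|\X e_j\|_n\le1$.
\end{assumption}

\subsection{Organization of this Paper}

Section \ref{sec2} presents the oracle inequality and the exact constants.
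Section \ref{sec3} treats the data-driven magnitude, and Section \ref{sec4} lists open questions.
The appendix contains the proofs.

\section{$\ell_\infty$-Adversarial Training with a Deterministic Magnitude}\label{sec2}

We first identify the quantities that govern the estimator.
We then state the upper bound and examine its optimality.

\subsection{Problem Formulation}

The inner maximum in \eqref{problem} has a closed form.

\begin{proposition}[Dual Formulation, Proposition 1 in \cite{ribeiro}]
The solutions of \eqref{problem} are the minimizers of the convex function
\[
F(\beta)=\frac1{2n}\sum_{i=1}^n\left(|Y_i-\X_i^\top\beta|+\delta\|\beta\|_1\right)^2 .
\]
\end{proposition}

Write $r=\Y-\X\beta$ and $t=\delta\|\beta\|_1$.
By the sum and chain rules, the subgradients of $F$ at $\beta$ are the vectors
\begin{equation}\label{subgrad}
-\frac1n\X^\top(r+tz)+\delta\left(\frac{\|r\|_1}{n}+t\right)w,\qquad z\in\partial\|r\|_1,\quad w\in\partial\|\beta\|_1 .
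\end{equation}
For $\tau\ge0$ and $\vartheta\in[0,1]$, define
\[
\nu(\tau)=\sqrt{1+2\mu\tau+\tau^2},\qquad
\chi(\tau)=\frac{\nu(\tau)}{\mu+\tau},\qquad
h_\vartheta(\tau)=\frac{\mu+\tau}{1+\vartheta\mu\tau}.
\]
Since $\chi^2=1+(1-\mu^2)/(\mu+\tau)^2$, the function $\chi$ decreases strictly from $1/\mu$ to $\chi(\infty)=1$.
The function $h_\vartheta$ increases from $\mu$ to $h_\vartheta(\infty)=1/(\vartheta\mu)$.

These functions have a simple interpretation.
Take $\sigma=1$ and $f=\X\beta_*$.
At $\beta_*$, the noise in \eqref{subgrad} is $\epsilon_i+\tau\sign(\epsilon_i)$, which has standard deviation $\nu(\tau)$, and the penalty level is about $\delta(\mu+\tau)$.
Thus $\chi$ determines how large $\delta$ must be.
The expected loss has curvature $1+\mu\tau$, so $h_1$ determines the shrinkage.
The part $\mu\tau$ of this curvature acts only on samples whose fitted value moves little, and $\vartheta$ will measure how much of it is available.

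\subsection{Convergence Analysis}

We use the restricted eigenvalue condition of \cite{brt} in the form adopted in \cite{xh}.

\begin{assumption}[Restricted Eigenvalue Condition $\RE(s,c)$]
The number
\[
\gamma(s,c)=\min\left\{\frac{\|\X v\|_n}{\|v\|_2}:\ |S|\le s,\ v\ne0,\ \|v_{S^c}\|_1\le c\|v_S\|_1\right\}
\]
is positive.
\end{assumption}

Normalization gives $\gamma(s,c)\le1$.
The next condition is optional, because every design satisfies it with $\vartheta=0$.

\begin{assumption}[Spread Condition $\SP(K,M,\vartheta)$]
For all $v$ with $\|\X v\|_n=1$ and $\|v\|_1\le K$,
\[
\frac1n\sum_{i=1}^n\min\{(\X v)_i^2,M^2\}\ge\vartheta .
\]
\end{assumption}

For an integer $1\le m\le p$ and a confidence parameter $x\ge1$, let
\begin{equation}\label{lambda}
\lambda=\sqrt{\frac2n\left(\log\frac{3ep}{m}+\frac xm\right)},\qquad
\omega=\lambda\sqrt{m-1}+2\sqrt{\frac{s+x}{n}} .
\end{equation}

\begin{theorem}[Oracle Inequality for Adversarial Training]\label{main}
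For each $\eta\in(0,1]$ there is $a_\eta>0$, depending only on $\eta$, with the following property.
Let $\X$ satisfy $\RE(s,c)$ for some $c\ge3$.
Fix any $\beta_*\in\R^p$ whose support $S$ has $|S|\le s$, and put
\[
\tau=\frac{\delta\|\beta_*\|_1}{\sigma},\qquad
\rho=\frac{\delta\sqrt{|S|}}{\gamma(s,c)}+\frac\omega\mu,\qquad
\bar\rho=\rho+\frac{2\|\X\beta_*-f\|_n}{\sigma}.
\]
Suppose that $\bar\rho\le\eta/40$ and
\begin{equation}\label{deltacond}
(1-1/c)\,\delta\ge(1+\eta)\chi(\tau)\lambda .
\end{equation}
Let $\vartheta\in[0,1]$ be such that $\SP(7\bar\rho/(\eta\delta),\,a_\eta\vartheta/\bar\rho,\,\vartheta)$ holds, and put $\Gamma=\mu\tau\sqrt{1-\vartheta}/(1+\vartheta\mu\tau)$.
Then, with probability at least $1-5e^{-x}$,
\begin{equation}\label{oracle}
\|\X\hb-f\|_n^2\le\left(1+\eta+\frac{41\Gamma^2}{\eta}\right)\|\X\beta_*-f\|_n^2+(1+\eta)\,\sigma^2\rho^2h_\vartheta(\tau)^2
\end{equation}
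and $\|\hb-\beta_*\|_1\le14\sigma\bar\rho^2h_\vartheta(\tau)/(\eta\delta)$.
\end{theorem}

Because $\chi\le1/\mu$, condition \eqref{deltacond} can be met without knowing $\sigma$ or $\beta_*$.
The factor on the approximation error can be brought close to $1$ when $\tau$ is small or $\vartheta$ is close to $1$.
When $\vartheta>0$, both $\Gamma$ and $h_\vartheta(\tau)$ are bounded independently of the size of $\beta_*$.
Taking $m$ slightly smaller in order than $s$ produces $\log(p/s)$ and makes $\omega$ negligible.

For a direct comparison with \eqref{old}, we first specialize to the setting of \cite[Corollary 2.4]{xh}.

\begin{corollary}\label{same}
Let $f=\X\beta_*$ with $\|\beta_*\|_0\le s$, let $p\ge10$, and let $\delta=\frac{4}{\mu-1/10}\sqrt{\log p/n}$.
Suppose that $\gamma=\gamma(s,3)$ satisfies $\delta\sqrt s\le\gamma/250$.
Then, with probability at least $1-5/p$,
\[
\|\X(\hb-\beta_*)\|_n^2\le\frac{3\delta^2s}{\gamma^2}\left(\mu\sigma+\delta\|\beta_*\|_1\right)^2
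\le6\delta^2s\left(\frac{\mu^2\sigma^2}{\gamma^2}+\frac{\delta^2s}{\gamma^2}\|\beta_*\|_2^2\right).
\]
\end{corollary}

\begin{remark}\label{compare}
Even without a spread condition, the coefficient $164$ in \eqref{old} is replaced by the small number $\delta^2s/\gamma^2$.
The bound \eqref{old} is deterministic in $\eps$ and has no sample size requirement, whereas we use Gaussian noise and need $\delta^2s/\gamma^2$ to be small.
When the latter fails, the right side of \eqref{old} is at least of order $\sigma^2$.
Our proof gives $a_\eta=\exp(-O(\eta^{-6}))$, so the gain from $\vartheta>0$ should be read as a large-sample statement.
\end{remark}

\begin{remark}
The restricted eigenvalue condition alone cannot give a bound free of $\beta_*$.
Suppose that the first row and the first column of $\X$ vanish except for $X_{11}=\sqrt n$.
Let $f=\X\beta_*$ with $\beta_*=Be_1$, and let $\delta\sqrt n>1$.
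If $\hb_1<B/2$, then $\|\X(\hb-\beta_*)\|_n\ge B/2$.
Otherwise, the first coordinate of \eqref{subgrad} forces $r_1\ge(\delta\sqrt n-1)\delta B/2$.
In either case the prediction error diverges as $B\to\infty$.
\end{remark}

\subsection{Optimality Analysis}\label{optimality}

For $1\le k<p$, write
\[
L_k=\log(p/k),\qquad\lambda_k=\sqrt{2L_k/n},\qquad\delta_k=\lambda_k/\mu=\sqrt{\pi L_k/n},\qquad\rho_k=\sqrt{kL_k/n}.
\]
We consider sequences of problems, indexed by $n$, in which
\begin{equation}\label{regime}
p/s\to\infty,\qquad s\log(p/s)/n\to0 .
\end{equation}
Each result below uses some of the following design conditions.
\begin{itemize}
\item[(D1)] $\gamma(s,3)\to1$.
\item[(D2)] For all $K>0$ and $\vartheta<1$ there is $M$ such that $\SP(K\sqrt s,M,\vartheta)$ holds for all large $n$.
\item[(D3)] $\sup\{\|\X v\|_n^2-\|v\|_2^2:\ \|v\|_2\le1,\ \|v\|_1\le\sqrt s\}\to0$.
\end{itemize}
The usual random designs satisfy all three.

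\begin{proposition}\label{random}
Let $Z\in\R^{n\times p}$ have independent isotropic rows with uniformly bounded sub-Gaussian norms, and let $\X=Z/\max_j\|Ze_j\|_n$.
Under \eqref{regime}, conditions (D1)--(D3) hold along a sequence of events whose probability tends to one.
\end{proposition}

Let $\PP_\beta$ denote the law of $\Y$ when $f=\X\beta$.
The \emph{worst-case constant} of a sequence of estimators $\check\beta$ over a sequence of classes $\Theta$ is
\[
\CC(\check\beta,\Theta)=\inf\left\{C:\ \sup_{\beta\in\Theta}\PP_\beta\left(\|\X(\check\beta-\beta)\|_n^2>C\,\frac{\sigma^2s\log(p/s)}{n}\right)\to0\right\},
\]
with $\inf\emptyset=\infty$.
For $B\in(0,\infty]$, let $\Theta(s,B)=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_1\le\sigma B\}$.

\begin{theorem}[Exact Constants for Adversarial Training]\label{exact}
Assume \eqref{regime} and (D1).
Let $\Theta=\Theta(s,B)$, where $B\ge s\lambda_s$ and $\delta_sB\to\tau_0\in[0,\infty]$.
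If $\tau_0>0$, assume (D2) as well.
\begin{enumerate}
\item[(i)] If $\delta=(1+\eta)\delta_s$ with $\eta\in(0,1]$ fixed, then $\CC(\hb(\delta),\Theta)\le(1+\eta)^5\pi h_1(\tau_0)^2$.
\item[(ii)] Every sequence of estimators has $\CC(\check\beta,\Theta)\ge2$.
\item[(iii)] If $\delta$ is deterministic and $\liminf\delta/\delta_s<1$, then $\CC(\hb(\delta),\Theta)=\infty$.
\item[(iv)] Every deterministic sequence $\delta\ge0$ has $\CC(\hb(\delta),\Theta)\ge\pi h_1(\tau_0)^2$.
\end{enumerate}
Hence $\inf_\delta\CC(\hb(\delta),\Theta)=\pi h_1(\tau_0)^2$, which equals $2$ for $\tau_0=0$ and $\pi^2/2$ for $\tau_0=\infty$.
\end{theorem}

The magnitudes in (iii) and (iv) may depend on $\X$, $s$, $B$ and $\sigma$.
The loss for $\tau_0>0$ comes from a conflict between two parameters.
Controlling the noise at $\beta_*=0$ requires $\delta\ge(1-o(1))\delta_s$, and such a magnitude shrinks a large parameter by more than the minimax amount.

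The oracle inequality also gives exact minimaxity over classes that contain dense vectors.

\begin{corollary}\label{lq}
Fix $0<q\le1$ and let $\Theta_q=\{\beta:\sum_j|\beta_j|^q\le s(\sigma\lambda_s)^q\}$.
Assume \eqref{regime}, (D1), (D3) and $s^{1/q}\lambda_s^2\to0$; the last condition is automatic for $q=1$.
Then every sequence of estimators has $\CC(\check\beta,\Theta_q)\ge2$, while $\CC(\hb((1+\eta)\delta_s),\Theta_q)\le2(1+\eta)^3$ for each $\eta\in(0,1]$.
\end{corollary}

\section{Adversarial Training with a Data-Driven Magnitude}\label{sec3}

The magnitude $\delta_s$ requires knowledge of $s$.
It is also larger than \eqref{deltacond} demands when $\tau$ is large.
This section addresses both points.

\subsection{Problem Formulation}

Let $\bar s$ be a power of two that bounds the sparsity from above, let $\mathcal K=\{1,2,4,\dots,\bar s\}$, and fix $\eta\in(0,1/10]$.
\begin{enumerate}
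\item For each $k\in\mathcal K$, compute the pilot fit $\bar\beta_k=\hb(4\lambda_k)$.
Set $\widehat\sigma_k=\|\Y-\X\bar\beta_k\|_n$ and $\widehat A_k=\lambda_k\|\bar\beta_k\|_1/\widehat\sigma_k\in[0,\infty]$.
\item Refit to obtain $\tb_k=\hb(\widehat\kappa_k\lambda_k)$, where $\widehat\kappa_k=\eta\lceil\chi(\widehat A_k)/\eta\rceil+\eta$.
\item Let $\widehat k$ be the smallest $k\in\mathcal K$ such that $\|\X(\tb_k-\tb_l)\|_n\le7\widehat\sigma_l\rho_l$ for all $l\in\mathcal K$ with $l\ge k$.
Return $\tb=\tb_{\widehat k}$.
\end{enumerate}
The output is itself a solution of \eqref{problem}.
Computing it takes $2(1+\log_2\bar s)$ convex programs.

\subsection{Convergence Analysis}

\begin{theorem}[Prediction Error with a Data-Driven Magnitude]\label{adaptive}
Assume \eqref{regime}, (D1) and (D2) with $\bar s$ in place of $s$.
There is an absolute constant $C_0$ such that, for every sequence $1\le s\le\bar s$,
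\[
\CC(\tb,\Theta(s,\infty))\le\pi+C_0\eta,
\qquad\text{and}\qquad
\CC(\tb,\Theta(s,B))\le2+C_0\eta\quad\text{if }\delta_sB\to0 .
\]
\end{theorem}

As $\eta\downarrow0$, the procedure becomes exactly minimax for parameters of moderate norm, at all sparsity levels up to $\bar s$.
Since $\pi<\pi^2/2$, for small $\eta$ it also beats every deterministic magnitude on the unrestricted sparse class, including those that use $s$ and $\sigma$.

\section{Discussions}\label{sec4}

We have determined the worst-case prediction error of $\ell_\infty$-adversarial training, including its constant, for the best deterministic magnitude and nearly isometric designs.
We have not shown that the constant $\pi$ in Theorem \ref{adaptive} is optimal among data-driven magnitudes.
For strongly correlated designs, Theorem \ref{main} still applies, but we do not have a matching constant from below.
Exact constants for the group procedure of \cite{xh} are another natural target.

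\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

Dividing $\Y$ and $\beta$ by $\sigma$ does not change $\delta$, so we take $\sigma=1$ in all proofs.

\section{Proof of Theorem \ref{main}}

Let $b=f-\X\beta_*$ and $\alpha=\|b\|_n$, so that $\bar\rho=\rho+2\alpha$.
Let $\psi(y)=\mu\int_0^ye^{-t^2/2}dt$, applied to vectors entrywise.
Put
\[
\zeta=\sign(\eps+b),\qquad\xi=\eps+\tau(\zeta-\psi(b)),\qquad N(v)=\lambda\|v_{S^c}\|_1+\omega\|\X v\|_n ,
\]
and note that $\E\zeta=\psi(b)$.
For $W\in\R^n$, let $Q(W)$ be the smallest number such that $|\ip W{\X v}|\le Q(W)N(v)$ for all $v$.
A random vector $W$ is called $\kappa$-sub-Gaussian if $\E e^{y^\top W}\le e^{\kappa^2\|y\|_2^2/2}$ for all $y$.

We begin with four lemmas.
The first two control the linear noise term with the correct constant.

\begin{lemma}\label{score}
The vector $\xi$ is $\nu(\tau)$-sub-Gaussian.
\end{lemma}
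\begin{proof}
The entries are independent.
A Gaussian change of measure, followed by Hoeffding's lemma, gives
\[
\E e^{\theta(\epsilon_i+\tau\zeta_i)}=e^{\theta^2/2}\,\E e^{\theta\tau\sign(\epsilon_i+b_i+\theta)}
\le\exp\left(\frac{\theta^2}{2}+\theta\tau\psi(b_i+\theta)+\frac{\theta^2\tau^2}{2}\right).
\]
It remains to note that $\theta(\psi(b_i+\theta)-\psi(b_i))\le\mu\theta^2$.
\end{proof}

\begin{lemma}\label{linear}
If $W$ is $\kappa$-sub-Gaussian, then $\PP(Q(W)>\kappa y)\le2e^{-xy^2}$ for all $y\ge1$.
\end{lemma}
\begin{proof}
We may take $\kappa=1$.
Let $P$ be the orthogonal projection onto the span of the columns indexed by $S$, and let $\X'=(I_n-P)\X$.
With $g$ an independent standard Gaussian vector,
\[
\E e^{\|PW\|_2^2/4}=\E e^{g^\top PW/\sqrt2}\le\E e^{\|Pg\|_2^2/4}\le2^{s/2}.
\]
Thus $\|PW\|_n\le2y\sqrt{(s+x)/n}$, except with probability at most $e^{-xy^2}$.

Let $\mathcal A$ be the set of averages of $m$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetitions allowed.
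Then $|\mathcal A|\le\binom{2p+m-1}{m}\le(3ep/m)^m$.
By a union bound, except with probability at most $e^{-xy^2}$,
\begin{equation}\label{net}
|\ip W{\X'V}|\le y\lambda\sqrt m\,\|\X'V\|_n\qquad\text{for all }V\in\mathcal A .
\end{equation}
Fix $W$ satisfying both bounds, and take $v$ with $\|v_{S^c}\|_1=1$.
Let $V$ be the average of $m$ independent vectors, each equal to $\sign(v_j)e_j$ with probability $|v_j|$ for $j\notin S$.
Then $\E_V\X'V=\X'v$ and $m\E_V\|\X'V\|_n^2\le(m-1)\|\X v\|_n^2+1$.
Averaging \eqref{net} over $V$ and using homogeneity, we get for all $v$
\[
|\ip W{\X'v}|\le y\lambda\left(\sqrt{m-1}\,\|\X v\|_n+\|v_{S^c}\|_1\right).
\]
Adding $|\ip{PW}{\X v}|\le\|PW\|_n\|\X v\|_n$ gives $Q(W)\le y$.
\end{proof}

The non-smooth part of the loss is described, for scalars $y\ne0$ and $u$, by
\[
d(y,u)=|y-u|-|y|+\sign(y)u=2\left(\sign(y)u-|y|\right)_+ .
\]
As a function of $u$, it is convex, nonnegative, $2$-Lipschitz, and zero at $0$.
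For $u\in\R^n$, define
\[
D(u)=\frac1n\sum_id(\epsilon_i+b_i,u_i),\qquad
D_a(u)=\frac1n\sum_id(\epsilon_i+b_i,u_i)\mathbf 1\{|\epsilon_i+b_i|\le a\}.
\]

\begin{lemma}\label{nonsmooth}
For $a\in(0,1)$ and $R>0$, with probability at least $1-e^{-x}$,
\[
\sup_{N(v)\le R}|D_a(\X v)-\E D_a(\X v)|\le\frac{16R}{\sqrt{\log(1/a)}} .
\]
\end{lemma}
\begin{proof}
Let $\kappa^2=1/\log(1/a)$ and $I_i=\mathbf 1\{|\epsilon_i+b_i|\le a\}$.
Let $W_i=\zeta_i'I_i$, where the $\zeta_i'$ are independent random signs.
For $k\ge1$ we have $\E I_i\le a=e^{-1/\kappa^2}\le\kappa^{2k}k!$ and $(2k)!\ge2^k(k!)^2$.
Hence
\[
\E e^{\theta W_i}\le1+\sum_{k\ge1}\frac{a\theta^{2k}}{(2k)!}\le e^{\kappa^2\theta^2/2},
\]
so $W$ is $\kappa$-sub-Gaussian.

The contraction principle \cite[Theorem 4.12]{lt} states that
\[
\E G\Big(\tfrac12\sup_{t\in T}\Big|\sum_i\zeta_i'\varphi_i(t_i)\Big|\Big)\le\E G\Big(\sup_{t\in T}\Big|\sum_i\zeta_i't_i\Big|\Big)
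\]
for bounded $T\subset\R^n$, convex nondecreasing $G\ge0$, and $1$-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$.
Let $U$ be the supremum in the lemma.
Symmetrize, and apply the principle conditionally on $\eps$ with $t_i=I_i(\X v)_i$ and $\varphi_i=d(\epsilon_i+b_i,\cdot)/2$.
This gives $\E G(U)\le\E G(8RQ(W))$.
For $G(y)=(y/(8R\kappa)-1)_+$, Lemma \ref{linear} yields
\[
\PP(U>16R\kappa)\le\E G(U)\le\int_1^\infty2e^{-xy^2}dy\le e^{-x}.\qedhere
\]
\end{proof}

\begin{lemma}[Basic Inequality]\label{basic}
Assume $\RE(s,c)$ with $c\ge3$, condition \eqref{deltacond} with $\eta\in(0,1]$, and $Q(\xi)\le\nu(\tau)$.
Let $\beta=\beta_*+v$ lie on the segment from $\beta_*$ to $\hb$, and put $u=\X v$ and $r=\Y-\X\beta$.
Suppose that
\begin{equation}\label{local}
\left|\|\eps\|_1/n-\mu\right|+\alpha+2\|u\|_n\le\eta(\mu+\tau)/8 .
\end{equation}
Then there is $z\in\partial\|r\|_1$ such that
\begin{equation}\label{basicineq}
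\|u\|_n^2+\tau\ip{\zeta-z}u\le\ip{b+\tau\psi(b)}u+(1+\eta/8)(\mu+\tau)\rho\|u\|_n .
\end{equation}
Moreover,
\begin{equation}\label{cone}
N(v)\le4\bar\rho\|u\|_n/\eta,\qquad\|v\|_1\le7\bar\rho\|u\|_n/(\eta\delta).
\end{equation}
\end{lemma}
\begin{proof}
Some subgradient \eqref{subgrad} at $\beta$ has a nonpositive inner product with $v$.
Indeed, we can take $0$ if $\beta=\hb$, and any subgradient otherwise, because $F(\hb)\le F(\beta)$.
Let $t=\delta\|\beta\|_1$.
Since $\delta w^\top v\ge t-\tau$, we obtain $\ip{r+tz}u\ge(\|r\|_1/n+t)(t-\tau)$.
Substituting $r=\eps+b-u$ and discarding $(t-\tau)^2$ gives
\begin{equation}\label{kkt}
\|u\|_n^2+\tau\ip{\zeta-z}u\le\ip{b+\tau\psi(b)}u+\ip\xi u+A(\tau-t),
\end{equation}
where $A=\|r\|_1/n-\ip zu+\tau$.
By \eqref{local}, $|A/(\mu+\tau)-1|\le\eta/8$.

Write $\gamma=\gamma(s,c)$ and $\delta'=(1-1/c)\delta$.
Whether or not $\|v_{S^c}\|_1\le c\|v_S\|_1$, we have
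\begin{equation}\label{compat}
\|v_S\|_1\le\sqrt{|S|}\,\|u\|_n/\gamma+\|v_{S^c}\|_1/c .
\end{equation}
Therefore
\[
\tau-t\le\delta(\|v_S\|_1-\|v_{S^c}\|_1)\le\delta\sqrt{|S|}\,\|u\|_n/\gamma-\delta'\|v_{S^c}\|_1 .
\]
By \eqref{deltacond} and $\chi\le1/\mu$,
\[
\ip\xi u\le\nu(\tau)N(v)\le(\mu+\tau)\left(\frac{\delta'\|v_{S^c}\|_1}{1+\eta}+\frac\omega\mu\|u\|_n\right).
\]
Since $1-\eta/8-1/(1+\eta)\ge3\eta/8$, the last two terms of \eqref{kkt} sum to at most
\[
(\mu+\tau)\left((1+\eta/8)\rho\|u\|_n-(3\eta/8)\delta'\|v_{S^c}\|_1\right).
\]
This proves \eqref{basicineq}.

The number $\zeta_i-z_i$ is a subgradient of $d(\epsilon_i+b_i,\cdot)$ at $u_i$, so $(\zeta_i-z_i)u_i\ge0$.
The left side of \eqref{kkt} is thus nonnegative.
Also,
\begin{equation}\label{bias}
\|b+\tau\psi(b)\|_n\le(1+\mu\tau)\alpha\le2(\mu+\tau)\alpha .
\end{equation}
It follows that $\delta'\|v_{S^c}\|_1\le3\bar\rho\|u\|_n/\eta$.
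The first bound in \eqref{cone} now follows from $\lambda\le\delta'$ and $\omega\le\rho$.
The second follows from \eqref{compat} and $(c+1)/(c-1)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put
\[
H=h_\vartheta(\tau),\quad\Lambda=1+\vartheta\mu\tau,\quad r_0=2\bar\rho H,\quad R=4\bar\rho r_0/\eta,\quad\eta'=\eta/400 .
\]
Choose $a\in(0,\eta'/2]$, depending only on $\eta$, such that $16/\sqrt{\log(1/a)}\le\eta\eta'^2/16$.
Set $a_\eta=a/3$ and $M=a_\eta\vartheta/\bar\rho$.
Since $\vartheta H\le1/\mu$, we have $Mr_0\le a$ and $M\alpha\le a\vartheta$.

We work on the event where $Q(\xi)\le\nu(\tau)$, where $|\|\eps\|_1/n-\mu|\le\sqrt{2x/n}$, and where the bound of Lemma \ref{nonsmooth} holds.
By Lemmas \ref{score}--\ref{nonsmooth} and Gaussian concentration, its probability is at least $1-5e^{-x}$.

Consider a point $\beta_*+v$ of the segment from $\beta_*$ to $\hb$ such that $u=\X v$ has $\|u\|_n\le r_0$.
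Since $\sqrt{2x/n}\le\omega\le\mu\rho$, the left side of \eqref{local} is at most $5\bar\rho(\mu+\tau)$.
So Lemma \ref{basic} applies.
By \eqref{cone}, $N(v)\le R$, and the spread condition gives
\begin{equation}\label{spread}
\frac1n\sum_i\min\{u_i^2,M^2\|u\|_n^2\}\ge\vartheta\|u\|_n^2 .
\end{equation}

\textbf{Part I: curvature.}
Let $\theta=\eta'/2$ and $y_i=\epsilon_i+b_i$.
The subgradient inequality and the formula for $d$ give
\[
(\zeta_i-z_i)u_i\ge\frac{d(y_i,u_i)-d(y_i,(1-\theta)u_i)}{\theta}\ge2|u_i|\mathbf 1\{0<y_i\sign(u_i)\le(1-\theta)|u_i|\}.
\]
In particular, $\ip{\zeta-z}u\ge(D_a(u)-D_a((1-\theta)u))/\theta$.
On $[-a,a]$, the density of $y_i$ is at least $(\mu/2)e^{-a^2-b_i^2}$.
Hence the deterministic function $\overline D_a=\E D_a$ satisfies
\begin{align*}
\frac{\overline D_a(u)-\overline D_a((1-\theta)u)}{\theta}
&\ge\frac\mu n\sum_i(1-\theta)e^{-a^2-b_i^2}\min\{u_i^2,a^2\}\\
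&\ge\frac\mu n\sum_i(1-\theta-a^2-b_i^2)\min\{u_i^2,M^2\|u\|_n^2\}\\
&\ge\mu\left((1-\theta-a^2)\vartheta-M^2\alpha^2\right)\|u\|_n^2\ge(1-\eta')\vartheta\mu\|u\|_n^2 .
\end{align*}
Replacing $\overline D_a$ by $D_a$ costs at most $(2/\theta)(\eta\eta'^2/16)R=\eta'\bar\rho r_0$.
Therefore
\[
\ip{\zeta-z}u\ge(1-\eta')\vartheta\mu\|u\|_n^2-\eta'\bar\rho r_0 .
\]
Insert this into \eqref{basicineq}, divide by $\Lambda$, and use $\tau\bar\rho/\Lambda\le r_0/2$.
We obtain
\begin{equation}\label{key}
\|u\|_n^2\le\Lambda^{-1}\ip{b+\tau\psi(b)}u+(1+\eta/8)H\rho\|u\|_n+\tfrac32\eta'r_0^2 .
\end{equation}

\textbf{Part II: localization.}
If $\|u\|_n=r_0$, then \eqref{bias} bounds the right side of \eqref{key} by $(\frac9{16}+\frac32\eta')r_0^2<r_0^2$, which is impossible.
By continuity along the segment, $\|\X(\hb-\beta_*)\|_n<r_0$.
From now on we take $v=\hb-\beta_*$.
The $\ell_1$ bound in the theorem follows from \eqref{cone}.

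\textbf{Part III: approximation error.}
We have
\[
\Lambda^{-1}(b+\tau\psi(b))-b=\frac\tau\Lambda\left((1-\vartheta)\psi(b)+\vartheta(\psi(b)-\mu b)\right),
\]
where $|\psi(y)|\le\mu|y|$ and $|\psi(y)-\mu y|\le\mu\min\{|y|,y^2\}$.
Write $|u_i|\le M\|u\|_n+u_i'$ with $u_i'=(|u_i|-M\|u\|_n)_+$.
By \eqref{spread}, $\|u'\|_n\le\sqrt{1-\vartheta}\,\|u\|_n$.
Thus
\begin{align*}
\ip{\Lambda^{-1}(b+\tau\psi(b))-b}u
&\le\frac{\mu\tau}{\Lambda}\left(1-\vartheta+\vartheta\sqrt{1-\vartheta}+\vartheta M\alpha\right)\alpha\|u\|_n\\
&\le(2\Gamma+\eta')\alpha\|u\|_n .
\end{align*}
Let $T=(1+\eta/8)H\rho+(2\Gamma+\eta')\alpha$.
By \eqref{key},
\[
\|u-b\|_n^2-\alpha^2=2\left(\|u\|_n^2-\ip bu\right)-\|u\|_n^2\le2T\|u\|_n-\|u\|_n^2+3\eta'r_0^2\le T^2+3\eta'r_0^2 .
\]
Since $\mu H\le(1+\mu\tau)/\Lambda\le1+\Gamma$, we have $H^2\le\pi(1+\Gamma^2)$.
Hence
\begin{align*}
T^2&\le(1+\eta/4)(1+\eta/8)^2H^2\rho^2+(5/\eta)(8\Gamma^2+2\eta'^2)\alpha^2,\\
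3\eta'r_0^2&\le24\eta'H^2\rho^2+96\pi\eta'(1+\Gamma^2)\alpha^2 .
\end{align*}
With $\eta'=\eta/400$, the sum is at most $(1+\eta)H^2\rho^2+(\eta+41\Gamma^2/\eta)\alpha^2$.
As $u-b=\X\hb-f$, this proves \eqref{oracle}.
\end{proof}

\section{Proof of Corollary \ref{same}}

Apply Theorem \ref{main} with $m=1$, $x=\log p$, $c=3$, $\eta=1/4$ and $\vartheta=0$.
For $p\ge10$ we have $\lambda\le2.42\sqrt{\log p/n}$, while $\delta\ge5.73\sqrt{\log p/n}$.
So \eqref{deltacond} holds.
Since $s+\log p\le1.44\,s\log p$, we get $\bar\rho=\rho\le1.53\,\delta\sqrt s/\gamma\le1/160$.
Now \eqref{oracle} gives the first inequality.
The second uses $\|\beta_*\|_1^2\le s\|\beta_*\|_2^2$.\qed

\section{Proof of Proposition \ref{random}}

Fix $K\ge4$ and let $T_K=\{v:\|v\|_2\le1,\ \|v\|_1\le K\sqrt s\}$.
For a standard Gaussian $g\in\R^p$,
\[
\E\sup_{v\in T_K}g^\top v\le K\sqrt{2sL_s}+\left(p\,\E(|g_1|-\sqrt{2L_s})_+^2\right)^{1/2}\le K\sqrt{2sL_s}+\sqrt{2s}=o(\sqrt n).
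\]
The matrix deviation inequality \cite[Theorem 9.1.1]{vershynin} bounds $\E\sup_{T_K}|\|Zv\|_2-\sqrt n\|v\|_2|$ by a constant times this Gaussian width.
So $\sup_{T_K}|\|Zv\|_n-\|v\|_2|\to0$ in probability.
The set $T_K$ contains every $e_j$ and every unit vector in the cone of $\RE(s,3)$.
Hence the normalizing factor tends to $1$, and (D1) and (D3) follow.
Applying the same bound to $v/\max\{1,\|v\|_2\}$ shows that $\|v\|_2=1+o_P(1)$, uniformly over $v$ with $\|\X v\|_n=1$ and $\|v\|_1\le K\sqrt s$.

The function $y\mapsto\min\{y^2,M^2\}$ is $2M$-Lipschitz.
By symmetrization and contraction, the expected supremum over $T_{2K}$ of the deviation of $n^{-1}\sum_i\min\{(Zv)_i^2,M^2\}$ from its mean is at most
\[
\frac{8M}{n}\,\E\sup_{v\in T_{2K}}\Big|\sum_i\zeta_i'(Zv)_i\Big| .
\]
By sub-Gaussian comparison \cite[Corollary 8.6.3]{vershynin}, the last expectation is at most a constant times $\sqrt n$ times the Gaussian width of $T_{2K}$.
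The deviation is thus $o_P(1)$.
For unit $v$, the mean is at least $1-\max_i\E(Zv)_i^4/M^2\ge1-C/M^2$.
This gives (D2).
A diagonal argument over integers $K$ and $M$ produces a single sequence of events.\qed

\section{Proof of Theorem \ref{exact}}

Write $L=L_s$ and $\gamma=\gamma(s,3)$.
In \eqref{lambda} we take $m=\lceil s/L\rceil$ and $x=\sqrt L$, so that
\begin{equation}\label{choice}
x\to\infty,\qquad\lambda=(1+o(1))\lambda_s,\qquad\omega=o(\rho_s).
\end{equation}
We use two standard facts about finite centered Gaussian families.
The expected maximum does not decrease when the variances of all increments increase (Sudakov--Fernique).
The variance of the maximum is at most the largest individual variance.

The first lemma is a form of the transfer principle of \cite{oliveira}.

\begin{lemma}\label{transfer}
For all $v$, $\|\X v\|_n^2\ge\gamma^2\|v\|_2^2-(1-\gamma^2)\|v\|_1^2/s$.
In particular, (D1) implies $\gamma(s,c)\to1$ for every fixed $c$.
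\end{lemma}
\begin{proof}
Let $\|v\|_1=1$.
Let $V$ be the average of $2s$ independent vectors, each equal to $\sign(v_j)e_j$ with probability $|v_j|$.
Being $2s$-sparse, $V$ lies in the cone of $\RE(s,3)$.
Hence
\[
\gamma^2\left((2s-1)\|v\|_2^2+1\right)=2s\gamma^2\E\|V\|_2^2\le2s\,\E\|\X V\|_n^2\le(2s-1)\|\X v\|_n^2+1 .
\]
Rearranging gives the inequality.
On the cone of $\RE(s,c)$ we have $\|v\|_1^2\le(1+c)^2s\|v\|_2^2$, which gives the last claim.
\end{proof}

\begin{lemma}\label{quadratic}
Assume \eqref{regime}, (D2) and $b=0$.
For fixed $K$, let $\mathcal U=\{\X v:\|\X v\|_n\le K\rho_s,\ \|v\|_1\le K\sqrt s\rho_s\}$.
Then $\sup_{u\in\mathcal U}|D(u)-\frac\mu2\|u\|_n^2|=o_P(\rho_s^2)$.
\end{lemma}
\begin{proof}
Fix $a\in(0,1)$ and let $E_a(u)=n^{-1}\sum_i(u_i^2-a^2)_+$.
Fix also $\kappa\in(0,1)$ and take $u=\X v\in\mathcal U$.
If $\|u\|_n\le\kappa\rho_s$, then $E_a(u)\le\kappa^2\rho_s^2$.
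Otherwise $\|v\|_1\le(K/\kappa)\sqrt s\|u\|_n$, and (D2) together with $\rho_s\to0$ gives $E_a(u)\le\kappa\|u\|_n^2$ for large $n$.
So $\sup_{\mathcal U}E_a=o(\rho_s^2)$.

The formula for $d$ gives $0\le D(u)-D_a(u)\le\frac2n\sum_i(|u_i|-a)_+\le E_a(u)/a$.
The $i$th summand of $D_a(u)$ has mean $\mu\int_0^{\min\{a,|u_i|\}}(|u_i|-y)e^{-y^2/2}dy$, so
\[
\tfrac\mu2e^{-a^2/2}\left(\|u\|_n^2-E_a(u)\right)\le\E D_a(u)\le\tfrac\mu2\|u\|_n^2 .
\]
By \eqref{choice}, the vectors defining $\mathcal U$ have $N(v)\le2K\rho_s^2$ for large $n$.
By Lemma \ref{nonsmooth}, with probability tending to one, the supremum in the statement is at most
\[
\left(K^2a^2+32K/\sqrt{\log(1/a)}+o(1)\right)\rho_s^2 .
\]
Since $a$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of (i)]
Apply Theorem \ref{main} to the true parameter, with $c=4/\eta$ and with $\eta/4$ in place of $\eta$.
Since $(1-\eta/4)(1+\eta)\ge1+\eta/2$, condition \eqref{deltacond} holds for large $n$.
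By \eqref{choice} and Lemma \ref{transfer}, $\bar\rho=\rho\le(1+o(1))\delta\sqrt s\to0$, uniformly over $\Theta$.
Also $\tau\le(1+\eta)\delta_sB$.

If $\tau_0=0$, take $\vartheta=0$ and note that $h_0(\tau)\to\mu=h_1(0)$.
If $\tau_0>0$, then (D2) allows any fixed $\vartheta\in(0,1)$, and
\[
h_\vartheta(\tau)\le h_1(\tau)/\vartheta\le(1+\eta+o(1))h_1(\tau_0)/\vartheta .
\]
In both cases \eqref{oracle} gives $\CC\le(1+\eta/4)(1+\eta)^4\pi h_1(\tau_0)^2$, after letting $\vartheta\uparrow1$ in the second.
\end{proof}

\begin{proof}[Proof of (ii)]
We use a block prior, as in \cite{sc}.
Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ indices, and draw $J_l$ uniformly from block $l$, independently over $l$.
Fix $\kappa\in(0,1)$, and set $A=\kappa\lambda_s$ and $\beta=A\sum_le_{J_l}\in\Theta$.

We first show that $J_l$ cannot be guessed, even when the other indices are revealed.
The best rule then maximizes the likelihood.
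Let $G_j=\eps^\top\X e_j/\sqrt n$.
The rule can succeed only if, for every $j\ne J_l$ in the block,
\[
G_j-G_{J_l}\le\tfrac12A\sqrt n\,\|\X(e_j-e_{J_l})\|_n^2\le\kappa(2-\gamma^2)\sqrt{2L}.
\]
The second inequality uses the parallelogram law and $\|\X(e_i\pm e_j)\|_n^2\ge2\gamma^2$ for $i\ne j$.
By the two Gaussian facts, the maximum of $G_j$ over the block is at least $(1-o_P(1))\sqrt{2L}$, while $G_{J_l}=O_P(1)$.
So the success probability tends to zero, uniformly in $l$.

Given $\check\beta$, let $\beta'$ minimize $\|\X(\beta'-\check\beta)\|_n$ over the convex hull of the support of the prior.
Each block of $\beta'/A$ is a probability vector and so defines a randomized guess of $J_l$.
Hence $\E\beta^\top\beta'=o(sA^2)$, and $\beta^\top\beta'\ge0$.
Since $\|\beta'-\beta\|_1\le2sA$, the projection property and Lemma \ref{transfer} give
\begin{align*}
\|\X(\check\beta-\beta)\|_n^2\ge\|\X(\beta'-\beta)\|_n^2
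&\ge\gamma^2(sA^2-2\beta^\top\beta')-4(1-\gamma^2)sA^2\\
&=(2\kappa^2-o_P(1))\rho_s^2 .
\end{align*}
Let $\kappa\uparrow1$.
\end{proof}

\begin{proof}[Proof of (iii)]
Passing to a subsequence cannot increase $\CC$, so we may assume $\delta\le\kappa\delta_s$ with $\kappa<1$ fixed.

We first construct a direction that is well correlated with the noise.
Fix an integer $J$, let $k=Js$, and take $k$ disjoint blocks of $\lfloor p/k\rfloor$ indices.
Let $T_0$ be the set of vectors with exactly one entry $\pm1$ in each block and zeros elsewhere.
Let $T=\{v\in T_0:\|\X v\|_n^2\le2k\}$.
The average of $\|\X v\|_n^2$ over $T_0$ is at most $k$, so $|T|\ge|T_0|/2$.

For a standard Gaussian $g\in\R^p$, let $U_0$ and $U$ be the maxima of $g^\top v$ over $T_0$ and $T$.
Then $\E U_0=(1+o(1))k\sqrt{2L}$.
The maximizer over $T_0$ is uniformly distributed, so $\PP(U=U_0)\ge1/2$.
As $\operatorname{Var}(U_0-U)\le4k$, Chebyshev's inequality gives $\E(U_0-U)\le\sqrt{8k}$.
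By Lemma \ref{transfer}, $\|\X(v-v')\|_n\ge(1-o(1))\|v-v'\|_2$ for $v,v'\in T$.
The two Gaussian facts now give
\begin{equation}\label{barrier}
\max_{v\in T}\ip\eps{\X v}\ge(1-o_P(1))k\lambda_s .
\end{equation}

Take $\beta_*=0$, and let $u=\X\hb$, $r=\eps-u$ and $t=\delta\|\hb\|_1$.
Consider the event $\|u\|_n\le K\rho_s$ for a fixed $K$.
On it, $\|r\|_1/n=\mu+o_P(1)$.
From $F(\hb)\le F(0)$ we get $t\|r\|_1/n\le\|\eps\|_n\|u\|_n$.
So $t\le2K\rho_s$, outside an event of vanishing probability.
Setting \eqref{subgrad} to zero gives, for every $v\in T$,
\[
\ip\eps{\X v}\le\delta(\|r\|_1/n+t)k+\|u-tz\|_n\sqrt{2k}\le\left(\kappa+\frac{3K}{\sqrt J}+o_P(1)\right)k\lambda_s .
\]
For large $J$ this contradicts \eqref{barrier}.
Hence $\PP_0(\|u\|_n\le K\rho_s)\to0$ for every $K$.
\end{proof}

\begin{proof}[Proof of (iv)]
By (ii) and (iii), we may assume $\tau_0>0$ and $\delta\ge(1-o(1))\delta_s$.
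Averaging over signs yields a vector $w_0$ with $s$ entries $\pm1$, zeros elsewhere, and $\|\X w_0\|_n^2\le s$.
Put $B'=\min\{B,n\}$, $\beta_*=B'w_0/s\in\Theta$ and $y=\X w_0/\sqrt s$.
Then $\|y\|_n\le1$, $\delta_sB'\to\tau_0$ and $\liminf\tau\ge\tau_0$.
Since $\chi(\tau_0)<1/\mu$, condition \eqref{deltacond} holds for large $n$ with some fixed $c\ge3$ and $\eta\in(0,1]$.

Let $v=\hb-\beta_*$ and $u=\X v$.
As $\pi h_1(\tau_0)^2<9$, it suffices to argue on the event $\|u\|_n\le3\rho_s$.
There Lemma \ref{basic} applies, outside an event of vanishing probability.
Since $\rho/\delta=(1+o(1))\sqrt s$, it gives $\|v\|_1=O(\sqrt s\rho_s)$.
This is $o(B')$, because $\delta_s\sqrt s\rho_s\to0$.

Let $r,t,z,w$ be such that \eqref{subgrad} vanishes at $\hb$.
Then $t=(1+o(1))\tau$.
Also $w^\top\beta_*\ge\|\beta_*\|_1-2\|v\|_1$, so $w^\top w_0\ge(1-o(1))s$.
Multiplying \eqref{subgrad} by $w_0/\sqrt s$ gives
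\begin{equation}\label{test}
\ip{\eps+t\zeta}y-\ip uy+t\ip{z-\zeta}y\ge(1-o_P(1))\delta\sqrt s\,(\mu+t).
\end{equation}
Both $\ip\eps y$ and $\ip\zeta y$ are $O_P(n^{-1/2})=o_P(\rho_s)$.
For fixed $\theta\in(0,1)$, the subgradient inequality for $D$ and Lemma \ref{quadratic} give
\[
\ip{z-\zeta}y\le\frac{D(u-\theta\rho_sy)-D(u)}{\theta\rho_s}\le\mu\|u\|_n+\frac\mu2\theta\rho_s+o_P(\rho_s).
\]
Since $\theta$ is arbitrary, the left side of \eqref{test} is at most $(1+\mu t)(\|u\|_n+o_P(\rho_s))$.
Therefore
\[
\|u\|_n\ge(1-o_P(1))\delta\sqrt s\,h_1(t)-o_P(\rho_s)\ge\left(\sqrt\pi\,h_1(\tau_0)-o_P(1)\right)\rho_s .\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{lq}}

The prior used for Theorem \ref{exact}(ii) is supported in $\Theta_q$, which gives the lower bound.

For the upper bound, let $f=\X\beta$ with $\beta\in\Theta_q$.
Put $S=\{j:|\beta_j|>\lambda_s\}$ and $\beta_*=\beta_S$.
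Then
\[
\|\beta_{S^c}\|_2^2+|S|\lambda_s^2\le\lambda_s^{2-q}\sum_j|\beta_j|^q\le s\lambda_s^2,\qquad\|\beta_{S^c}\|_1\le s\lambda_s .
\]
In particular $|S|\le s$, and (D3) gives $\|\X\beta_*-f\|_n^2\le\|\beta_{S^c}\|_2^2+o(\rho_s^2)$.
Also $\tau\le\delta s^{1/q}\lambda_s\to0$.
Apply Theorem \ref{main} with $\vartheta=0$ and the other choices made for Theorem \ref{exact}(i).
Here $\bar\rho\to0$, $\Gamma\to0$ and $\delta h_0(\tau)=(1+\eta+o(1))\lambda_s$.
Uniformly over $\Theta_q$, with probability tending to one,
\[
\|\X\hb-f\|_n^2\le(1+\eta/4)\left(\|\beta_{S^c}\|_2^2+(1+\eta)^2|S|\lambda_s^2\right)+o(\rho_s^2)\le2(1+\eta)^3\rho_s^2 .
\]
This is the claimed bound.\qed

\section{Proof of Theorem \ref{adaptive}}

Let $k_0$ and $k_1$ be the smallest elements of $\mathcal K$ with $k_0\ge\eta^2s$ and $k_1\ge s$.
The estimates below are uniform over $k\in\mathcal K$ with $k\ge k_0$ and over $s$-sparse $\beta_*$.

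For each such $k$, take $m=\lceil k/L_k\rceil$ and $x=\sqrt{L_k}$.
Then $\lambda=(1+o(1))\lambda_k$ and $\omega=o(\rho_k)$.
By Lemma \ref{transfer}, $\gamma(s,c)\ge\gamma(\bar s,c)\to1$ for fixed $c$.
For $\delta\in[\lambda_k,4\lambda_k]$ we therefore have $\rho=O(\rho_k)=o(1)$ and $\rho/\delta=O(\sqrt{\bar s})$.
So (D2) allows any fixed $\vartheta<1$ in Theorem \ref{main}.
We will apply that theorem to a bounded number of deterministic magnitudes for each $k$.
The total failure probability is of order at most $\sum_{j\ge0}\exp(-\sqrt{L_{\bar s}+j\log2})$, which tends to zero.
We also restrict to the event $|\|\eps\|_n-1|\le n^{-1/4}$.

\textbf{Part I: the pilot fits.}
Apply Theorem \ref{main} with $\delta=4\lambda_k$, $c=3$, $\vartheta=1/2$, and $1$ in place of $\eta$.
It gives $\|\X(\bar\beta_k-\beta_*)\|_n=o(1)$ and $\lambda_k\|\bar\beta_k-\beta_*\|_1=o(1)$.
Let $A_k=\lambda_k\|\beta_*\|_1$.
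Then $\widehat\sigma_k=1+o(1)$, and $\chi(\widehat A_k)=\chi(A_k)+o(1)$ because $\chi$ is continuous on $[0,\infty]$.
For large $n$, it follows that
\[
\chi(A_k)+\eta/2\le\widehat\kappa_k\le\min\{(1+3\eta)\chi(A_k),\,3/2\}.
\]

\textbf{Part II: the refits.}
Let $\kappa$ be any multiple of $\eta$ in $[\chi(A_k)+\eta/2,\,3/2]$.
For $\delta=\kappa\lambda_k$ we have $\tau=\kappa A_k$ and $\chi(\tau)\le\chi(A_k)\le(1-\eta/3)\kappa$.
So Theorem \ref{main} applies with $c=10/\eta$, $\vartheta=1-\eta/10$, and $\eta/10$ in place of $\eta$.
As $\widehat\kappa_k$ is one of these values,
\begin{equation}\label{refit}
\|\X(\tb_k-\beta_*)\|_n\le(1+\eta)\widehat\kappa_kh_1(\widehat\kappa_kA_k)\lambda_k\sqrt s+o(\rho_k).
\end{equation}
For $k\ge k_1$, the right side is at most $(1.65\sqrt\pi+o(1))\rho_k\le3\rho_k$.

For $k_0\le k\le k_1$, we have $\eta^2\le k/s\le2$ and $L_k=(1+o(1))L_s$.
With $G(A)=\chi(A)h_1(A\chi(A))$, the bound \eqref{refit} then gives
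\begin{equation}\label{middle}
\|\X(\tb_k-\beta_*)\|_n\le\left((1+\eta)(1+3\eta)^2\sqrt2\,G(A_k)+o(1)\right)\rho_s .
\end{equation}
The function $G$ is continuous and $G(0)=1$.
We claim that $G\le1/\mu$.
Writing $\chi=\chi(A)$, the claim is equivalent to $\mu^2\chi+\mu A\chi(\chi-1)\le1$.
Since $\mu\chi\le1$ and $\chi(\chi-1)\le\chi^2-1$, the left side is at most
\[
\mu+\frac{\mu A(1-\mu^2)}{(\mu+A)^2}\le\mu+\frac{1-\mu^2}{4}<1 .
\]

\textbf{Part III: selection.}
For large $n$, $\rho_k$ is increasing on $\mathcal K$.
For $l\ge k_1$ we therefore have $\|\X(\tb_{k_1}-\tb_l)\|_n\le6\rho_l\le7\widehat\sigma_l\rho_l$, so $\widehat k\le k_1$.
If $\widehat k\ge k_0$, then \eqref{middle} applies to $\tb$.
If $\widehat k<k_0$, then $k_0\ge2$ and hence $k_0<2\eta^2s$.
The selection rule then gives
\[
\|\X(\tb-\tb_{k_0})\|_n\le7\widehat\sigma_{k_0}\rho_{k_0}\le10\eta\rho_s .
\]
In both cases,
\[
\frac{\|\X(\tb-\beta_*)\|_n}{\rho_s}\le(1+\eta)(1+3\eta)^2\sqrt2\max_{k_0\le k\le k_1}G(A_k)+10\eta+o(1).
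\]
The first claim follows from $\sqrt2\,G\le\sqrt2/\mu=\sqrt\pi$.
If $\delta_sB\to0$, then $A_k\to0$ uniformly over $\Theta(s,B)$ and $k_0\le k\le k_1$.
In that case $G(A_k)\to1$, which gives the second claim.\qed

\end{document}
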